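# Locally Private Distribution Estimation in Sliced Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a distribution from locally private reports is costly: Wasserstein error $\alpha$ on the unit ball of $\mathbb R^d$ takes about $\alpha^{-2d}$ users. One can instead ask only for the $k$-dimensional projections of the distribution, either on average (sliced distance) or in the worst case (max-sliced distance). In this paper we determine how many users both tasks require, up to logarithmic factors, for every fixed $d\ge2$ and $k$ and with no assumption on the distribution. For the sliced distance the answer is $\alpha^{-\gamma}$, with or without interaction, where $\gamma=4d/(d+1)$ if $k=1$ and $\gamma=2k$ otherwise. For the max-sliced distance it is $\alpha^{-(d+k)}$ without interaction and $\alpha^{-\max\{d,\gamma\}}$ with it. Interaction therefore saves a polynomial factor whenever $k<d$. Our protocols use one bit per user, and our interactive lower bounds allow users to speak repeatedly.

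## 1 Introduction

Sensitive data must often be collected without a trusted curator. Local differential privacy (LDP) makes this possible by having each user randomize their own record (Kasiviswanathan et al., 2011; Duchi et al., 2018). A basic goal in this model is to estimate the data distribution, which can then be sampled and analyzed at no further privacy cost.

In Wasserstein distance, a private histogram needs about $\varepsilon^{-2}\alpha^{-2d}$ users to reach error $\alpha$ at privacy level $\varepsilon$. Many analyses, such as fitting linear or multi-index models, depend only on low-dimensional projections of the data. This suggests the weaker requirement that
$$W_1\big((P_V)_\#\hat\nu,\,(P_V)_\#\nu\big)\le\alpha \tag{1}$$
for $k$-dimensional subspaces $V$, either on average or for all $V$. Here $\nu$ is the data distribution, $\hat\nu$ is the estimate and $P_V$ is the orthogonal projection onto $V$.

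Without privacy, both versions of (1) cost about $\alpha^{-\max\{k,2\}}$ samples. Sliced distances are also widely used in private generative modeling. To our knowledge, however, their optimal rates under LDP have not been determined for any $k<d$. We therefore ask:

*How many users are needed to learn the projections of a distribution under local privacy, and does interaction help?*

We answer both parts, up to logarithmic factors. The two versions of (1) turn out to behave very differently. The exponent of $1/\alpha$ stays bounded as $d$ grows for the average projection, and is at least $d$ for the worst one. Only the worst-case problem benefits from interaction.

Our approach associates with each subspace a block of Fourier coefficients. Estimating most blocks is cheap, because all coefficients come from one probability measure. Checking which blocks are accurate is also cheaper than estimating all of them. Our interactive protocol alternates these two steps and directs new users to the blocks that remain. A non-interactive protocol cannot redirect its users, and a Plancherel identity for ridge functions shows exactly how much this costs.

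**Notations.** We fix $d\ge2$, $1\le k\le d$ and $\varepsilon\in(0,1]$. The closed unit ball of $\mathbb R^d$ is $\Omega$, the probability measures on it form $\mathcal P(\Omega)$, and $\#$ denotes push-forward. For a function or signed measure $u$, we write $\hat u(\xi)=\int e^{-i\langle\xi,x\rangle}\,\mathrm du(x)$; the symbols $\hat\nu$ and $\hat\sigma$ are reserved for estimators. For a vector $y$ and an index set $A$, $\|y\|_A^2=\sum_{z\in A}|y_z|^2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $k$. The notation $\tilde O$ hides a factor $C\log^C(1/\alpha)$.

## 2 Background and Related Work

### 2.1 Sliced Wasserstein Distances

Let $\mathcal G_k$ be the set of $k$-dimensional subspaces of $\mathbb R^d$. For $V\in\mathcal G_k$, Kantorovich duality gives
$$W_V(\mu,\nu):=W_1\big((P_V)_\#\mu,(P_V)_\#\nu\big)=\sup_{\mathrm{Lip}(f)\le1}\int f(P_Vx)\,\mathrm d(\mu-\nu)(x).$$
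With $V$ uniform on $\mathcal G_k$, the sliced distance (Rabin et al., 2012) and the max-sliced distance (Deshpande et al., 2019; Paty & Cuturi, 2019) are
$$\mathrm{SW}_k(\mu,\nu)=\mathbb E_V\,W_V(\mu,\nu),\qquad \mathrm{MW}_k(\mu,\nu)=\sup_{V\in\mathcal G_k}W_V(\mu,\nu).$$
Both satisfy the triangle inequality, and $\mathrm{SW}_k\le \mathrm{MW}_k\le W_1$. In both, empirical measures converge at essentially the $k$-dimensional rate (Nadjahi et al., 2020; Niles-Weed & Rigollet, 2022).

Rakotomamonjy & Ralaivola (2021) and Greenewald et al. (2024) train private generative models from noisy random projections. Donhauser et al. (2024) study private release of coordinate projections with a trusted curator, and Rosenblatt et al. (2026) build private synthetic data from sliced moments. In this work we optimize over all local protocols.

### 2.2 Local Differential Privacy

Each of $n$ users holds an independent record $x_i\sim\nu$ and writes messages on a public board. The choice of speaker and of randomizer may depend on public randomness and on earlier messages. Given the public randomness, the final transcript $\tau$ has a density of the form
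$$\prod_{i=1}^n q_i(\tau,x_i) \tag{2}$$
with respect to a data-independent measure. The factor $q_i$ collects the conditional densities of the messages of user $i$.

**Definition 1.** A protocol is $\varepsilon$-LDP if $q_i(\tau,x)\le e^\varepsilon q_i(\tau,x')$ for all $i,\tau,x,x'$ and all values of the public randomness. It is *non-interactive* if each user sends one message $\tau_i$, whose law depends only on $x_i$ and the public randomness. It is *$\alpha$-accurate* for a distance $\mathsf D$ if it outputs $\hat\nu\in\mathcal P(\Omega)$ with $\mathbb P[\mathsf D(\hat\nu,\nu)\le\alpha]\ge2/3$ for every $\nu\in\mathcal P(\Omega)$.

We need only randomized response. To report $s\in[-1,1]$, a user sends $\pm c_\varepsilon$ with probabilities $(1\pm s/c_\varepsilon)/2$, where $c_\varepsilon=\frac{e^\varepsilon+1}{e^\varepsilon-1}\le 3/\varepsilon$. This one-bit report is $\varepsilon$-LDP and has mean $s$.

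Optimal LDP rates are known for density estimation (Duchi et al., 2018; Butucea et al., 2020) and for losses defined by Sobolev or Besov test functions (Albert et al., 2024; Liu et al., 2026). Since $\mathrm{SW}_1$ is dominated by a negative Sobolev norm of order $(d+1)/2$, these rates suggest the exponent $4d/(d+1)$ as an upper bound for square-integrable densities. We prove that bound for arbitrary measures and show that it is tight. Such isotropic norms do not capture the max-sliced distance.

### 2.3 Linear Queries and Interaction

Estimation in $\mathrm{MW}_k$ amounts to answering infinitely many linear queries. Edmonds et al. (2020) characterize non-interactive local query release by a factorization norm, with a gap that includes the logarithm of the number of queries. After discretization, that logarithm is at least of order $\alpha^{-k}$ here, so their result does not determine the exponent.

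Interaction is known to help in local learning (Kasiviswanathan et al., 2011; Dagan & Feldman, 2020) and in functional estimation (Butucea et al., 2023). The closest phenomenon to ours is due to Acharya et al. (2022), who show that interaction helps to estimate sparse and block-sparse means under information constraints. Our distribution has no assumed structure: the blocks come from the loss, they overlap, and all of them may carry signal.

## 3 Locally Private Estimation of Projections

Section 3.1 states the main result. Section 3.2 presents the protocols, and Section 3.3 the matching lower bounds. Complete proofs are in the appendices.

### 3.1 Sample Complexity

Define
$$\gamma=\begin{cases}\dfrac{4d}{d+1},&k=1,\\[2mm] 2k,&k\ge2.\end{cases}$$

**Theorem 1.** *There is $\alpha_0>0$, depending only on $d$, with the following property. For $\alpha\le\alpha_0$ and $\varepsilon\le1$, the least number of users of an $\alpha$-accurate $\varepsilon$-LDP protocol lies between $c\,\varepsilon^{-2}\alpha^{-E}$ and $\tilde O(\varepsilon^{-2}\alpha^{-E})$, where*

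- *$E=\gamma$ for $\mathrm{SW}_k$, with or without interaction;*
- *$E=\max\{d,\gamma\}$ for $\mathrm{MW}_k$ with interaction;*
- *$E=d+k$ for $\mathrm{MW}_k$ without interaction.*

Theorem 1 follows from Theorem 2, with $T=\lceil\log(1/\alpha)\rceil$, and Theorem 3.

### 3.2 Private Estimation Algorithms

**Theorem 2.** *For $\alpha\le1/4$, there are $\alpha$-accurate $\varepsilon$-LDP protocols in which each user sends at most one bit:*

1. *for $\mathrm{SW}_k$, without interaction, with $\tilde O(\varepsilon^{-2}\alpha^{-\gamma})$ users;*
2. *for $\mathrm{MW}_k$, without interaction, with $\tilde O(\varepsilon^{-2}\alpha^{-d-k})$ users;*
3. *for $\mathrm{MW}_k$, in $2T$ rounds, with $\tilde O\big(\varepsilon^{-2}(\alpha^{-d}+\alpha^{-\gamma-2d^2/T})\big)$ users, for any integer $1\le T\le\lceil\log(1/\alpha)\rceil$;*
4. *for $\mathrm{SW}_k$, without interaction, with $C_k\,d\,\varepsilon^{-2}\alpha^{-\max\{4,2k\}}\log^3(1/\alpha)$ users, where $C_k$ depends only on $k$.*

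*Proof sketch.* **(1)** At each frequency scale $R\lesssim1/\alpha$ there are $D\approx R^d$ Fourier features. A subspace $V$ depends only on a block of $m\approx R^k$ of them. It suffices to estimate this block within Euclidean error $a\approx\alpha R$.

**(2)** Omitting $\varepsilon^{-2}$ and logarithms, measuring every feature separately costs $Dm/a^2$ users. A least-squares fit over probability measures achieves error $a$ on average, over any chosen distribution of blocks, with $m^2/a^4$ users. This is a form of the projection mechanism (Nikolov et al., 2013; Bassily, 2019; Błasiok et al., 2019).

**(3)** Given a candidate measure, $D/a^2$ users suffice to test all blocks at once. For this we adapt precision sampling from streaming algorithms (Andoni et al., 2011). Algorithm 1 alternates fitting and testing until no block remains. See Appendix A. ∎

**Algorithm 1: Fit and certify, at one scale.**

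> **Input:** a family of blocks $\mathcal A$, an accuracy $a$, a number of phases $T$.
> **Output:** an estimate $y^A$ of the features in each block $A\in\mathcal A$.
>
> Set $\mathcal U\leftarrow\mathcal A$. Repeat at most $T$ times, while $\mathcal U\ne\emptyset$:
>
> 1. *Fit.* Fresh users each report one feature, drawn with probability proportional to the number of blocks of $\mathcal U$ containing it. Fit a measure $\mu$ by least squares (Lemma 2).
> 2. *Certify.* With further fresh users, measure every feature at a random precision. Accept the blocks on which disagreement with $\mu$ is seldom detected (Lemma 3).
> 3. For each accepted $A\in\mathcal U$, record the feature means of $\mu$ as $y^A$ and remove $A$ from $\mathcal U$.

Each user sends a single randomized response, so privacy is immediate. Turning an average guarantee into a uniform one is the idea behind boosting for queries (Dwork et al., 2010). In the local model the difficulty is to find the inaccurate blocks without paying to estimate them, and the certification step does this.

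### 3.3 Lower Bounds

**Theorem 3.** *Consider an $\varepsilon$-LDP protocol with $n$ users.*

1. *If it is $\alpha$-accurate for $\mathrm{SW}_k$ or $\mathrm{MW}_k$, and $\alpha\le\alpha_0$, then $n\varepsilon^2\ge c\,\alpha^{-\gamma}$.*
2. *If it is $\alpha$-accurate for $\mathrm{MW}_k$, then $n\varepsilon^2\ge\frac1{25}\big\lfloor\frac1{26d\alpha}\big\rfloor^d$.*
3. *If it is non-interactive and $\alpha$-accurate for $\mathrm{MW}_k$, and $\alpha\le\alpha_0$, then $n\varepsilon^2\ge c\,\alpha^{-d-k}$.*

*Proof sketch.* **(1)** We hide one sign in each cell of a grid. For $k=1$, a halfspace discrepancy bound in the style of Alexander (1990) shows that an accurate estimate reveals most signs.

**(2)** We hide one Fourier mode among about $\alpha^{-d}$ orthogonal candidates, as in statistical query lower bounds for parities.

**(3)** We hide about $\alpha^{-k}$ signs along a random subspace. A randomizer chosen independently of that subspace spreads its information over all possible subspaces. The Plancherel computation behind ridgelet analysis (Candès, 1999) shows that it loses a factor $\alpha^{d-k}$. See Appendix B. ∎

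## 4 Comparison of the Rates

Table 1 lists the exponents in a few cases.

| $(d,k)$ | No privacy | $\mathrm{SW}_k$ | $\mathrm{MW}_k$, interactive | $\mathrm{MW}_k$, non-interactive | $W_1$ under LDP |
|---|---|---|---|---|---|
| $(2,1)$ | 2 | $8/3$ | $8/3$ | 3 | 4 |
| $(3,1)$ | 2 | 3 | 3 | 4 | 6 |
| $(10,1)$ | 2 | $40/11$ | 10 | 11 | 20 |
| $(10,5)$ | 5 | 10 | 10 | 15 | 20 |

*Table 1: Exponent of $1/\alpha$ in the sample complexity. The last column is the case $k=d$ of Theorem 1.*

**Interaction.** For every $k<d$ we have $\max\{d,\gamma\}<d+k$. By Theorem 2(3), a number of rounds independent of $\alpha$ already beats every non-interactive protocol by a polynomial factor. When $k\ge\max\{2,d/2\}$, interaction learns all $k$-dimensional projections at essentially the cost $\alpha^{-2k}$ of a single projection known in advance.

**Dimension.** Fix $k$ and take $\alpha=1/(52d)$. By Theorem 2(4), $\mathrm{poly}(d)/\varepsilon^2$ users suffice for the sliced distance. By Theorem 3(2), the max-sliced distance needs $2^d/(25\varepsilon^2)$ users, however much they interact.

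## 5 Conclusion

We have determined the optimal exponents for locally private estimation in the sliced and max-sliced 1-Wasserstein distances, with and without interaction. The exact logarithmic factors, the least number of rounds that attains the interactive rate, and the rates for $p$-Wasserstein costs with $p>1$ remain open.

**Broader Impact Statement.** This work is theoretical. It shows that a locally private estimate can be accurate on typical projections long before it is accurate on all of them. A small sliced error should therefore not be read as a guarantee for a particular downstream model.

## A Proof of Theorem 2

### A.1 From Projections to Fourier Coefficients

**Lemma 1.** *Let $1\le k\le d$, with $d=1$ allowed. Let $\alpha\le1/4$ and $L=C_0\log^2(1/\alpha)$, where $C_0\ge1$ is a large enough constant. For $V\in\mathcal G_k$, put*
$$S_V=\{z\in\mathbb Z^d:\ |z|\le1/\alpha+L,\ \mathrm{dist}(z,V)\le L\}.$$
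*Then for all $\mu,\nu\in\mathcal P(\Omega)$, with $u=\mu-\nu$,*
$$W_V(\mu,\nu)\le C\alpha+C\Big(\sum_{z\in S_V}\frac{|\hat u(z)|^2}{1+|z|^2}\Big)^{1/2}.$$

*Proof.* Let $f$ be 1-Lipschitz on $V$ with $f(0)=0$. Clipping $f(y)$ at $\pm(2-|y|)_+$ preserves the Lipschitz bound and the values on the unit ball. We may thus assume that $|f|\le1$ and that $f$ vanishes for $|y|\ge2$.

Fix a radial Schwartz probability density $\kappa$ on $\mathbb R^k$ whose Fourier transform is supported in the unit ball. Let $f_\alpha$ be the convolution of $f$ with $\alpha^{-k}\kappa(\cdot/\alpha)$. Then $f_\alpha$ is 1-Lipschitz, $|f_\alpha|\le1$ and $|f_\alpha-f|\le C\alpha$. Moreover,
$$f_\alpha(y)=\int_{\eta\in V,\ |\eta|\le1/\alpha}F(\eta)e^{i\langle\eta,y\rangle}\,\mathrm d\eta\qquad\text{with }|F|\le C.$$

Let $\psi$ be the indicator of $[-2,2]^d$ convolved with the uniform laws on $[-\frac1{2j^2},\frac1{2j^2}]^d$ for all $j\ge1$. Then $\psi=1$ on $\Omega$, and $\psi=0$ outside $[-3,3]^d$. The $j$-th uniform law has Fourier transform at most $1/2$ in modulus at $\zeta$ when $4j^2\le|\zeta|_\infty$. Hence $|\hat\psi(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$, and $\psi$ is smooth.

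Expand $g(x)=f_\alpha(P_Vx)\psi(x)$ on $[-\pi,\pi]^d$ as $\sum_zc_ze^{i\langle z,x\rangle}$. Both $g$ and $\nabla g$ are bounded by $C$, so Parseval's identity gives $\sum_z(1+|z|^2)|c_z|^2\le C$. Also,
$$c_z=(2\pi)^{-d}\int_{\eta\in V,\ |\eta|\le1/\alpha}F(\eta)\,\hat\psi(z-\eta)\,\mathrm d\eta .$$
If $z\notin S_V$, then $|z-\eta|>L$ throughout this integral. For $C_0$ large enough, it follows that
$$\sum_{z\notin S_V}|c_z|\le C\alpha^{-k}e^{-c\sqrt L}\le C\alpha .$$
Since $|\hat u|\le2$, we obtain $\int f(P_Vx)\,\mathrm du\le C\alpha+\sum_{z\in S_V}|c_z||\hat u(z)|$. The Cauchy–Schwarz inequality concludes the proof. ∎

### A.2 Estimating Blocks of Features

In this subsection the records lie in a finite set $\mathcal X$. The features are functions $\phi_z:\mathcal X\to[-1,1]$ indexed by $z\in\Lambda$, and we write $\phi_z(\mu)=\int\phi_z\,\mathrm d\mu$. We fix a failure probability $\beta\le1/3$.

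**Lemma 2 (Fitting).** *For any probability measure $p$ on $\Lambda$, a non-interactive protocol with $n$ users outputs $\mu\in\mathcal P(\mathcal X)$ such that, with probability at least $1-\beta$,*
$$\|\phi(\mu)-\phi(\nu)\|_{L^2(p)}^2\le12\sqrt{\frac{2\log(2|\mathcal X|/\beta)}{n\varepsilon^2}}.$$

*Proof.* User $i$ receives an independent public index $z_i\sim p$ and sends a randomized response $Y_i$ for $\phi_{z_i}(x_i)$. Let $\mu$ minimize
$$\|\phi(\mu)\|_{L^2(p)}^2-\frac2n\sum_iY_i\,\phi_{z_i}(\mu)$$
over $\mathcal P(\mathcal X)$. Define the linear functional
$$\Delta(\mu)=\frac1n\sum_iY_i\,\phi_{z_i}(\mu)-\langle\phi(\nu),\phi(\mu)\rangle_{L^2(p)}.$$
Up to an additive constant, the objective equals $\|\phi(\mu)-\phi(\nu)\|^2_{L^2(p)}-2\Delta(\mu)$. Comparing the minimizer with $\nu$ gives
$$\|\phi(\mu)-\phi(\nu)\|_{L^2(p)}^2\le2\Delta(\mu)-2\Delta(\nu)\le4\max_{x\in\mathcal X}|\Delta(\delta_x)|.$$
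Each $\Delta(\delta_x)$ is the deviation from its mean of an average of $n$ independent variables in $[-c_\varepsilon,c_\varepsilon]$. Hoeffding's inequality and a union bound finish the proof. ∎

Now let $|\Lambda|=D$ be finite. Let $\mathcal A$ be a family of $M$ nonempty subsets of $\Lambda$, called blocks, and let $m$ be the largest block size. Fix $a\in(0,1]$ and an integer $T\ge1$, and put $\ell=\log(2TDM|\mathcal X|/\beta)$.

**Lemma 3 (Certification).** *Given $y\in\mathbb R^\Lambda$, a non-interactive protocol with $CD\ell^3/(\varepsilon^2a^2)$ users does the following with probability at least $1-\beta$. It accepts every block with $\|y-\phi(\nu)\|_A\le a/12$ and rejects every block with $\|y-\phi(\nu)\|_A\ge a$.*

*Proof.* Put $u=\phi(\nu)-y$ and $b=a/6$. One trial proceeds as follows.

Draw public precisions $t_z$, $z\in\Lambda$, independently and uniformly from $\{1/m,2/m,\dots,1\}$. If $\sum_z1/t_z>100D(1+\log m)$, the trial is void and flags nothing. Since $\mathbb E[1/t_z]\le1+\log m$, this has probability at most $0.01$.

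Otherwise, estimate each $u_z$ from $\lceil C\log(2D)/(\varepsilon^2b^2t_z)\rceil$ fresh users. By Hoeffding's inequality, all errors are at most $b\sqrt{t_z}$, except with probability $0.01$. Flag $z$ if its estimate exceeds $2b\sqrt{t_z}$ in absolute value. A trial uses at most $CD\ell^2/(\varepsilon^2a^2)$ users.

Suppose $\|u\|_A\le b/2$. When the estimates are accurate, a flag at $z$ implies $t_z<u_z^2/b^2$. As $\mathbb P[t_z<s]\le s$, the block contains a flag with probability at most
$$0.01+\|u\|_A^2/b^2\le0.26.$$

Suppose instead $\|u\|_A\ge6b$. In a non-void trial with accurate estimates, $t_z<u_z^2/(9b^2)$ forces a flag at $z$. For $s\ge0$ we have $\mathbb P[t_z\ge s]\le(1-s+1/m)_+\le e^{-s+1/m}$. So the block contains no flag with probability at most
$$0.02+\exp\big(1-\|u\|_A^2/(9b^2)\big)\le0.02+e^{-3}<0.07.$$

Run $C\ell$ independent trials, and accept a block if it contains a flag in fewer than half of them. Hoeffding's inequality and a union bound over $\mathcal A$ give the claim. ∎

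**Proposition 1.** *Each of the following is achievable with probability at least $1-\beta$.*

**(a)** *Without interaction, $CDm\ell/(\varepsilon^2a^2)$ users yield $y$ with $\|y-\phi(\nu)\|_A\le a$ for all $A\in\mathcal A$.*

**(b)** *Without interaction, for any given distribution $\pi$ on $\mathcal A$, $Cm^2\ell/(\varepsilon^2a^4)$ users yield $y$ with $\mathbb E_{A\sim\pi}\|y-\phi(\nu)\|_A^2\le a^2$.*

**(c)** *In $2T$ rounds,*
$$\frac{CT}{\varepsilon^2}\Big(\frac{(2M)^{2/T}m^2\ell}{a^4}+\frac{D\ell^3}{a^2}\Big)$$
*users yield vectors $y^A$ with $\|y^A-\phi(\nu)\|_A\le a$ for all $A\in\mathcal A$.*

*Proof.* (a) Give each feature its own $Cm\ell/(\varepsilon^2a^2)$ users. By Hoeffding's inequality, all features are estimated within $a/\sqrt m$.

(b) Let $w_z=\mathbb P_{A\sim\pi}[z\in A]$, so that $\sum_zw_z\le m$. Take $p$ proportional to $w$. Then $\mathbb E_{A\sim\pi}\|\cdot\|_A^2\le m\|\cdot\|_{L^2(p)}^2$, and Lemma 2 applies with $y=\phi(\mu)$.

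(c) Run Algorithm 1 with $B=(2M)^{1/T}$. In each phase, apply (b) with $\pi$ uniform on $\mathcal U$ and accuracy $a/(12\sqrt B)$. Then apply Lemma 3 to the resulting $y$. Give each call failure probability $\beta/(2T)$. The users are fresh, so each guarantee holds conditionally on the past.

Suppose that no call fails. By Markov's inequality, at most $|\mathcal U|/B$ blocks of $\mathcal U$ have error above $a/12$, and all the others are accepted. After $T$ phases at most $M/B^T<1$ blocks remain. Every recorded estimate was accepted, so its error is below $a$. ∎

### A.3 Combining the Scales

Each user first rounds their record to an $\alpha$-net $\mathcal X\subset\Omega$ with $|\mathcal X|\le(3/\alpha)^d$. This moves $\nu$ by at most $\alpha$ in $W_1$. From now on, $\nu$ denotes the law of the rounded record.

**Blocks.** Let $R_{\max}\le C/\alpha$ be the least power of two that is at least $1/\alpha+L$. Let $R$ range over $1,2,4,\dots,R_{\max}$. By discretizing the entries of projection matrices, choose $\mathcal V\subset\mathcal G_k$ of size at most $(C/\alpha)^{d^2}$ such that every $V$ has a nearest $V'\in\mathcal V$ with $\|P_V-P_{V'}\|\le1/R_{\max}$.

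At scale $R$, the features are $\cos\langle z,x\rangle$ and $\sin\langle z,x\rangle$ for $z\in\mathbb Z^d$ with $|z|\le R$. The block $A(R,V')$ consists of those with $\mathrm{dist}(z,V')\le L+1$. Comparing volumes gives
$$D\le CR^d,\qquad m\le CR^kL^{d-k},\qquad M\le(C/\alpha)^{d^2}.$$
Each nonzero $z\in S_V$ satisfies $\mathrm{dist}(z,V')\le L+1$, and $R/2<|z|\le R$ for some scale $R$. Since $\hat u(0)=0$, Lemma 1 yields
$$W_V(\mu,\nu)\le C\alpha+C\sum_R\frac1R\,\|\phi(\mu)-\phi(\nu)\|_{A(R,V')}. \tag{3}$$

**Estimator.** Apply Proposition 1 at all scales in parallel, on disjoint groups of users. Use the accuracy $a_R=\min\{1,\alpha R\}\ge c\alpha R$, and divide the failure probability $1/3$ equally among the scales.

For $\mathrm{MW}_k$, use (a) or (c) at each scale. Output a measure $\hat\nu\in\mathcal P(\mathcal X)$ minimizing
$$\max_R\ \max_{A}\ \|\phi(\hat\nu)-y^A\|_A/a_R,$$
where $A$ ranges over the blocks of scale $R$.

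For $\mathrm{SW}_k$, use (a) or (b), where $\pi$ is the law of $A(R,V')$ for uniform $V$. In the objective, replace the maximum over $A$ by the root mean square under $\pi$.

With probability at least $2/3$, the objective is at most $1$ at $\nu$, and hence also at $\hat\nu$. By the triangle inequality and (3), the loss is then at most
$$C\alpha+C\sum_R2a_R/R\le C\alpha\log(1/\alpha).$$
Running the protocol with $\alpha/(C\log(1/\alpha))$ in place of $\alpha$ makes it $\alpha$-accurate, at a polylogarithmic cost.

**Number of users.** Up to $\varepsilon^{-2}$ and logarithms, the costs at scale $R$ are
$$\text{(a) }\ \frac{R^{d+k-2}}{\alpha^2},\qquad\text{(b) }\ \frac{R^{2k-4}}{\alpha^4},\qquad\text{(c) }\ \alpha^{-2d^2/T}\,\frac{R^{2k-4}}{\alpha^4}+\frac{R^{d-2}}{\alpha^2}.$$
Since $R\le C/\alpha$, cost (a) is $O(\alpha^{-d-k})$. This proves part 2.

If $k\ge2$, cost (b) is $O(\alpha^{-2k})$ at every scale. If $k=1$, use (a) for $R\le\alpha^{-2/(d+1)}$ and (b) for larger $R$. Both costs are then $O(\alpha^{-4d/(d+1)})$. This proves part 1.

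Making the same choices with (c) in place of (b) proves part 3, because $R^{d-2}/\alpha^2=O(\alpha^{-d})$.

**Part 4.** Here all constants depend only on $k$. Let $\Theta\in\mathbb R^{d\times k}$ be a uniformly random orthonormal frame. Apply Lemma 1 in ambient dimension $k$ to the images of $\mu$ and $\nu$ under $\Theta^\top$. With $u=\mu-\nu$, Jensen's inequality gives
$$\mathrm{SW}_k(\mu,\nu)\le C\alpha+C\Big(\mathbb E_\Theta\sum_{z\in\mathbb Z^k,\ |z|\le C/\alpha}\frac{|\hat u(\Theta z)|^2}{1+|z|^2}\Big)^{1/2}.$$
The weights $(1+|z|^2)^{-1}$ sum to some $w\le C\alpha^{-\max\{0,k-2\}}\log(1/\alpha)$.

Apply Lemma 2 to the features $\cos\langle\Theta z,x\rangle$ and $\sin\langle\Theta z,x\rangle$, chosen with equal probability, with $\Theta$ uniform and $z$ drawn proportionally to its weight. With probability at least $2/3$, the expression under the square root is at most $Cw\sqrt{d\log(1/\alpha)/(n\varepsilon^2)}$. This is at most $\alpha^2$ once $n\ge Cw^2d\log(1/\alpha)/(\varepsilon^2\alpha^4)$. Rescaling $\alpha$ by a constant completes the proof of Theorem 2. ∎

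## B Proof of Theorem 3

### B.1 Information Bounds

Let $\mathbb Q_\nu$ be the joint law of the public randomness and the transcript when the records are drawn from $\nu$. Put $N=n\varepsilon^2$.

The next lemma follows the contraction arguments of Duchi et al. (2018) and Acharya et al. (2020). The use of the factorization (2) for interactive protocols also appears in Duchi & Rogers (2019) and Joseph et al. (2019).

**Lemma 4.**

**(a)** *For any $\varepsilon$-LDP protocol and any distributions $\nu_0,\dots,\nu_K$,*
$$\sum_{j=1}^K\mathrm{KL}(\mathbb Q_{\nu_0}\|\mathbb Q_{\nu_j})\le11N\sup_{|g|\le1}\sum_{j=1}^K\Big(\int g\,\mathrm d(\nu_j-\nu_0)\Big)^2.$$

**(b)** *For any non-interactive $\varepsilon$-LDP protocol, there is a random function $g$ with $|g|\le1$, whose law depends only on the protocol, such that for all $\nu,\nu'$,*
$$\mathrm{KL}(\mathbb Q_\nu\|\mathbb Q_{\nu'})\le11N\,\mathbb E_g\Big(\int g\,\mathrm d(\nu-\nu')\Big)^2.$$

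*Proof.* In both parts we condition on the public randomness and average over it at the end.

(a) Define
$$r_{i,\tau}(x)=\frac{q_i(\tau,x)}{\int q_i(\tau,\cdot)\,\mathrm d\nu_0}-1,\qquad t_{ij}(\tau)=\int r_{i,\tau}\,\mathrm d(\nu_j-\nu_0).$$
Privacy gives $|r_{i,\tau}|\le e^\varepsilon-1\le2\varepsilon$ and $1+t_{ij}\ge e^{-1}$. It also implies that the transcript laws for all choices of records have the same null sets. By (2),
$$\frac{\mathrm d\mathbb Q_{\nu_j}}{\mathrm d\mathbb Q_{\nu_0}}=\prod_i(1+t_{ij}).$$
The single factor $1+t_{ij}$ is the likelihood ratio obtained when only user $i$ switches to $\nu_j$. Hence $t_{ij}$ has mean zero under $\mathbb Q_{\nu_0}$. Using $-\log(1+t)\le-t+t^2/(1+t)$, we get
$$\mathrm{KL}(\mathbb Q_{\nu_0}\|\mathbb Q_{\nu_j})\le e\sum_i\mathbb E_{\mathbb Q_{\nu_0}}[t_{ij}^2].$$
Sum over $j$ inside the expectation, take $g=r_{i,\tau}/(2\varepsilon)$, and use $4e\le11$.

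(b) The messages are independent, so the divergence is a sum over users. Bound each term by the $\chi^2$-divergence, and use $\int q_i(\tau_i,\cdot)\,\mathrm d\nu'\ge e^{-1}q_i(\tau_i,0)$. The $i$-th term is then at most
$$e\;\mathbb E_{\tau_i\sim q_i(\cdot,0)}\Big(\int\Big[\frac{q_i(\tau_i,x)}{q_i(\tau_i,0)}-1\Big]\mathrm d(\nu-\nu')(x)\Big)^2.$$
Let $g$ be the bracketed function divided by $2\varepsilon$, with $i$ uniform and $\tau_i\sim q_i(\cdot,0)$. ∎

We use the following form of Assouad's lemma. Write $\mathrm{Ham}$ for Hamming distance, and $\sigma^j$ for $\sigma$ with its $j$-th sign flipped.

**Lemma 5.** *Let $\mathsf D$ be $\mathrm{SW}_k$ or $\mathrm{MW}_k$. Let $\nu_{\lambda,\sigma}$ be distributions indexed by a random parameter $\lambda$ and by $\sigma\in\{\pm1\}^K$. Let $\Sigma$ contain at least $99\%$ of the sign vectors. Suppose that*
$$\mathsf D(\nu_{\lambda,\sigma},\nu_{\lambda,\sigma'})>2\alpha\quad\text{whenever }\sigma,\sigma'\in\Sigma\text{ and }\mathrm{Ham}(\sigma,\sigma')>K/10.$$
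*Then, for independent uniform $\sigma$ and $j$, every $\alpha$-accurate protocol satisfies*
$$\mathbb E_{\lambda,\sigma,j}\,\mathrm{KL}\big(\mathbb Q_{\nu_{\lambda,\sigma}}\|\mathbb Q_{\nu_{\lambda,\sigma^j}}\big)\ge1/50.$$

*Proof.* Given $\lambda$ and the output $\hat\nu$, let $\hat\sigma\in\Sigma$ minimize $\mathsf D(\hat\nu,\nu_{\lambda,\hat\sigma})$. With probability at least $0.99\cdot\frac23=0.66$, we have $\sigma\in\Sigma$ and the output is accurate. In that case $\mathrm{Ham}(\hat\sigma,\sigma)\le K/10$ by the triangle inequality. Thus $\mathbb E\,\mathrm{Ham}(\hat\sigma,\sigma)\le0.406K$.

Suppose the mean divergence were below $1/50$. By Pinsker's and Jensen's inequalities, the corresponding mean total variation distance would be at most $0.1$. Pairing $\sigma$ with $\sigma^j$ would then give $\mathbb P[\hat\sigma_j\ne\sigma_j]\ge(1-0.1)/2=0.45$ for uniform $j$, a contradiction. ∎

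### B.2 The Sliced Distance

Since $\mathrm{SW}_k\le\mathrm{MW}_k$, it suffices to prove part 1 for $\mathrm{SW}_k$. Let $s=k$ if $k\ge2$, and $s=d$ if $k=1$. For an integer $R\ge1$, put $K=R^s$ and $h=1/(2R\sqrt d)$. For $j\in\{0,\dots,R-1\}^s$, define
$$x_j^+=(2hj,0),\qquad x_j^-=x_j^++he_1.$$
These are distinct points of $\Omega\cap h\mathbb Z^d$. Let $\nu_\sigma=\frac1K\sum_j\delta_{x_j^{\sigma_j}}$.

Flipping one sign changes the integral of any $g$ with $|g|\le1$ by at most $2/K$. Lemma 4(a), applied with $\nu_0=\nu_\sigma$, therefore bounds the mean divergence in Lemma 5 by $44N/K^2$. Whenever the separation condition of Lemma 5 holds, we obtain
$$N\ge K^2/2200. \tag{4}$$

**Case $k\ge2$.** Let $\varsigma_V$ be the least singular value of $P_V$ restricted to $\mathbb R^k\times\{0\}$. It is almost surely positive, and the projected points are $\varsigma_Vh$-separated. Any coupling of the projections of $\nu_\sigma$ and $\nu_{\sigma'}$ moves mass at least $\mathrm{Ham}(\sigma,\sigma')/K$. Hence
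$$\mathrm{SW}_k(\nu_\sigma,\nu_{\sigma'})\ge h\,\mathbb E[\varsigma_V]\,\mathrm{Ham}(\sigma,\sigma')/K.$$
The separation condition holds with $\Sigma=\{\pm1\}^K$ and $R=\lfloor c/\alpha\rfloor$. Then (4) gives $N\ge c\alpha^{-2k}$.

**Case $k=1$.** For a signed measure $u$ on $\Omega$ of total mass zero, define
$$H_u(\theta,t)=u\{x:\langle\theta,x\rangle\le t\},\qquad(\theta,t)\in\mathbb S^{d-1}\times[-1,1].$$
Norms of $H_u$ refer to the uniform probability measure in $\theta$ and Lebesgue measure in $t$. The one-dimensional formula for $W_1$ gives $\mathrm{SW}_1(\mu,\nu)=\|H_{\mu-\nu}\|_1$. Put $\rho=\sqrt{h/K}$, which is a constant times $R^{-(d+1)/2}$.

*Step (1): a lower bound in $L^2$.* We use the identities
$$|y-y'|=\int(\mathbf 1_{y\le t}-\mathbf 1_{y'\le t})^2\,\mathrm dt,\qquad \sqrt\pi\,|x|=\int_0^\infty\big(1-e^{-|x|^2/w^2}\big)\,\mathrm dw.$$
Since $u$ has mass zero, they give
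$$\|H_u\|_2^2=-c\iint|x-x'|\,\mathrm du\,\mathrm du=\frac{c}{\sqrt\pi}\int_0^\infty\iint e^{-|x-x'|^2/w^2}\,\mathrm du\,\mathrm du\;\mathrm dw.$$
The inner double integral is nonnegative, because the Gaussian kernel is positive definite. For $w\le c'h$ we have $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-h^2|z|^2/w^2}\le1/2$. If $u$ is supported on $h\mathbb Z^d$, diagonal dominance then makes the inner integral at least $\frac12\sum_xu(\{x\})^2$.

For $u=\nu_\sigma-\nu_{\sigma'}$, this sum of squares is $2\,\mathrm{Ham}(\sigma,\sigma')/K^2$. Therefore
$$\|H_{\nu_\sigma-\nu_{\sigma'}}\|_2\ge c\rho\quad\text{if }\mathrm{Ham}(\sigma,\sigma')>K/10.$$

*Step (2): an upper bound in $L^4$.* Let $\bar\nu=\mathbb E_\sigma\nu_\sigma$. Then
$$H_{\nu_\sigma-\bar\nu}(\theta,t)=\frac1{2K}\sum_j\sigma_j\big(\mathbf 1_{\langle\theta,x_j^+\rangle\le t}-\mathbf 1_{\langle\theta,x_j^-\rangle\le t}\big).$$
A term is nonzero only if $|\langle\theta,x_j^+\rangle-t|\le h$. Some coordinate of $\theta$ has modulus at least $1/\sqrt d$, and each grid line in that direction contains at most $\sqrt d+1$ such indices. So at most $CR^{d-1}\le CKh$ terms are nonzero.

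The fourth moment of a Rademacher sum is at most three times its squared variance. Hence $\mathbb E_\sigma\|H_{\nu_\sigma-\bar\nu}\|_4^4\le C\rho^4$. By Markov's inequality, $\|H_{\nu_\sigma-\bar\nu}\|_4\le C\rho$ on a set $\Sigma$ containing at least $99\%$ of the sign vectors.

*Step (3): interpolation.* Take $\sigma,\sigma'\in\Sigma$ with $\mathrm{Ham}(\sigma,\sigma')>K/10$, and let $H=H_{\nu_\sigma-\nu_{\sigma'}}$. Hölder's inequality and the two previous steps give
$$\mathrm{SW}_1(\nu_\sigma,\nu_{\sigma'})=\|H\|_1\ge\|H\|_2^3/\|H\|_4^2\ge c\rho.$$
The separation condition thus holds with $R=\lfloor c\alpha^{-2/(d+1)}\rfloor$. Then (4) gives $N\ge c\alpha^{-4d/(d+1)}$, which proves part 1.

### B.3 The Max-Sliced Distance with Interaction

Let $R=\lfloor1/(26d\alpha)\rfloor$, and assume $R\ge1$ since there is otherwise nothing to prove. Let $\nu_0$ be uniform on $[0,1/\sqrt d]^d\subset\Omega$. For $z\in\{1,\dots,R\}^d$, put
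$$\xi_z=2\pi\sqrt d\,z,\qquad\mathrm d\nu_z=(1+\cos\langle\xi_z,x\rangle)\,\mathrm d\nu_0.$$
For any $V$ containing $\xi_z$, the map $x\mapsto\cos\langle\xi_z,x\rangle/|\xi_z|$ is a 1-Lipschitz function of $P_Vx$. Hence
$$\mathrm{MW}_k(\nu_z,\nu_0)\ge\frac1{2|\xi_z|}\ge\frac1{4\pi dR}>2\alpha.$$
An accurate protocol must therefore have $\mathrm{TV}(\mathbb Q_{\nu_0},\mathbb Q_{\nu_z})\ge1/3$. By Pinsker's inequality, $\mathrm{KL}(\mathbb Q_{\nu_0}\|\mathbb Q_{\nu_z})\ge2/9$ for every $z$.

The functions $\sqrt2\cos\langle\xi_z,x\rangle$ are orthonormal in $L^2(\nu_0)$. By Bessel's inequality, the supremum in Lemma 4(a) is at most $1/2$. Thus $\frac29R^d\le\frac{11}2N$, which proves part 2.

### B.4 The Max-Sliced Distance without Interaction

If $k=d$, the claim follows from part 1, so assume $k<d$. We construct distributions on the box $Q=[-d,2]^k\times[0,1]^{d-k}$. A fixed dilation maps them into $\Omega$ and multiplies all distances by a constant.

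*Step (1): construction.* Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. For $v\in\mathbb R^{d-k}$, define the rank-$k$ map
$$\Pi_vx=x'+\langle v,x''\rangle e_1.$$
Let $G=\partial_1^dG_0$, where $G_0$ is a nonzero smooth function compactly supported in $(0,1)^k$, scaled so that $|G|\le1$. Then $G\not\equiv0$ and $\int G=0$. Since $\hat G_0$ decays rapidly,
$$|\hat G(\omega)|^2=|\omega_1|^{2d}|\hat G_0(\omega)|^2\le C|\omega_1|^{d-k}. \tag{5}$$

Let $R\ge1$ be an integer and $K=R^k$. Draw $\lambda=(v,w)$ uniformly from $[0,1]^{d-k}\times[0,1]^k$. For $j\in\{0,\dots,R-1\}^k$, put $t_j=(j+w)/R$. Let $\nu_{\lambda,\sigma}$ have density
$$\frac1{|Q|}\Big(1+\sum_j\sigma_j\,G\big(R(\Pi_vx-t_j)\big)\Big),\qquad x\in Q.$$
The summands have disjoint supports. For each $x''\in[0,1]^{d-k}$, each summand is supported in $x'\in[-d,2]^k$ and integrates to zero in $x'$. So this is a probability density.

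*Step (2): separation.* Given $\sigma$ and $\sigma'$, let
$$f(y)=\frac1R\sum_{j:\,\sigma_j\ne\sigma'_j}\sigma_j\,G\big(R(y-t_j)\big).$$
The function $f\circ\Pi_v$ is $C$-Lipschitz. It depends only on the projection of $x$ onto the $k$-dimensional row space of $\Pi_v$. Its integral against $\nu_{\lambda,\sigma}-\nu_{\lambda,\sigma'}$ equals
$$\frac{2\|G\|_2^2}{|Q|}\cdot\frac{\mathrm{Ham}(\sigma,\sigma')}{R^{k+1}}.$$
Hence $\mathrm{MW}_k(\nu_{\lambda,\sigma},\nu_{\lambda,\sigma'})\ge c/R$ when $\mathrm{Ham}(\sigma,\sigma')>K/10$. The separation condition of Lemma 5 holds with $\Sigma=\{\pm1\}^K$ and $R=\lfloor c/\alpha\rfloor$.

*Step (3): information.* Fix a function $g$ on $Q$ with $|g|\le1$, extended by zero. Define
$$I(v,t)=\int g(x)\,G\big(R(\Pi_vx-t)\big)\,\mathrm dx,\qquad(v,t)\in\mathbb R^{d-k}\times\mathbb R^k.$$
Flipping $\sigma_j$ changes $\int g\,\mathrm d\nu_{\lambda,\sigma}$ by $\pm2I(v,t_j)/|Q|$. For uniform $j$, the pair $(v,t_j)$ is uniform on $[0,1]^d$.

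The Fourier transform of $I(v,\cdot)$ at $\eta\in\mathbb R^k$ is $R^{-k}\,\hat G(-\eta/R)\,\hat g(\eta,\eta_1v)$. Apply Plancherel's identity in $t$, substitute $\zeta=\eta_1v$, and use (5):
$$\begin{aligned}
\mathbb E_{\lambda,j}\,I(v,t_j)^2&\le\iint I(v,t)^2\,\mathrm dt\,\mathrm dv\\
&=\frac{R^{-2k}}{(2\pi)^k}\iint\frac{|\hat G(-\eta/R)|^2}{|\eta_1|^{d-k}}\,|\hat g(\eta,\zeta)|^2\,\mathrm d\zeta\,\mathrm d\eta\\
&\le CR^{-2k}R^{-(d-k)}\|g\|_2^2\;\le\;CR^{-d-k}.
\end{aligned}$$

*Step (4): conclusion.* The random function in Lemma 4(b) is independent of $(\lambda,\sigma,j)$. This is where non-interactivity is used. Averaging the bound of Step (3) over that function shows that the mean divergence in Lemma 5 is at most $CNR^{-d-k}$. By Step (2) it is at least $1/50$. Therefore
$$N\ge cR^{d+k}\ge c\,\alpha^{-d-k},$$
which proves part 3 and completes the proof of Theorem 3. ∎
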